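\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathbf{1}}
\newcommand{\E}{\mathrm{E}}

\title{Second-order asymptotics for quantum hypothesis testing\\
from the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theorem of Li and of Tomamichel and Hayashi refines quantum Stein's
lemma: when the exponent of the type~II error is $nD+E_2\sqrt n$, the
optimal type~I error tends to $\Phi(E_2/\sqrt V)$.

We give a shorter proof. We write the identity matrix between the
eigenbases of the two states, delete the entries whose likelihood ratio
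is too small, and take as our test the projector onto the left singular
vectors of the resulting matrix whose singular values exceed a cutoff.
The achievability part and the optimality part then take one triangle
inequality each, and the central limit theorem finishes the proof.
\end{abstract}

\section{Introduction}

Given $n$ copies of a quantum system, we wish to decide whether each is
in the state $\rho$ or in the state $\sigma$. For probability
distributions, one compares the likelihood ratio with a threshold and
applies a limit theorem to its logarithm. Two quantum states need not
have a common eigenbasis, and the difficulty is to find a measurement
that does the work of this comparison.

Hiai and Petz~\cite{HP} and Ogawa and Nagaoka~\cite{ON} showed that the
best exponent of the type~II error is the relative entropy.
Li~\cite{Li14} and, independently, Tomamichel and Hayashi~\cite{TH}
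found the Gaussian correction of order $\sqrt n$. Both proofs compare the
quantum problem with a classical one due to Nussbaum and
Szko{\l}a~\cite{NS}. Grootveld and Wilde~\cite{GW} have recently shown
that the next term is $\frac12\log n$, matching a converse of Cheng and
Liu~\cite{CL}.

The optimality part of the second-order theorem is known to follow
quickly from the argument of~\cite{NS}; see~\cite{DPR,LVK}. The work lies
in the achievability part. Tomamichel and Hayashi use pinching and a
chain of comparisons between one-shot entropies. Li truncates the
eigenvectors of $\rho^{\otimes n}$, sorts them by eigenvalue, and follows
their supports through a Gram--Schmidt process. This construction is
reused in~\cite{DPR}, extended to von Neumann algebras in~\cite{PW}, and
presented compactly in~\cite[Lemma~3.1]{BHLSS}. A third route starts from
the harmonic-mean trace inequality of Cheng and Liu~\cite{CL}, which is
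strong enough to imply the quantum Chernoff bound, and converts it into a
bound on the tradeoff between the two errors; see also~\cite{LVK}.

The observation of this paper is that \emph{any} matrix, Hermitian or
not, can be rounded to a test by a cutoff on its singular values, at a
cost that is invisible at order $\sqrt n$. Among arbitrary matrices, the
classical likelihood ratio test can simply be written down entry by
entry. So we need no sorting, orthonormalization, pinching or trace
inequality for noncommuting powers. Beyond the spectral theorem and basic
properties of matrix norms, the only result used in the proof of the main
theorem is the central limit theorem.

Several ingredients are borrowed. The classical distribution and the idea
of the optimality proof come from~\cite{NS}, and our optimality bound is
a square-root form of the weighted bound in~\cite[Theorem~1]{LVK}. The
columns of our matrix are Li's truncated eigenvectors. Discarding small
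singular values is a familiar way of forming approximate unions and
differences of subspaces~\cite{AJW,HLM,Li16}. What appears to be new is
the use of this cutoff on the truncated identity matrix, and the two-line
error analysis that results.

Section~\ref{sec:statement} states the theorem, and
Section~\ref{sec:proof} contains its complete proof.
Section~\ref{sec:finite} and the Appendix are a supplement on finite
sample size. Section~\ref{sec:remarks} collects some remarks.

\section{Second-order asymptotics}\label{sec:statement}

Let $\rho$ and $\sigma$ be density matrices on a finite-dimensional
Hilbert space, with the support of $\rho$ contained in that of $\sigma$.
Restricting to the latter, we assume that $\sigma$ has full rank.
Logarithms are natural, and $\log\rho$ is set to zero on the kernel of
$\rho$. The relative entropy and the relative variance are
\[
 D=\Tr\rho(\log\rho-\log\sigma),\qquad
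 V=\Tr\rho(\log\rho-\log\sigma)^2-D^2 .
\]
A \emph{test} on $n$ copies is a matrix $0\le A\le\id$, representing the
outcome in favor of $\rho$. Its type~I and type~II errors are
\[
 \alpha_n(A)=\Tr\rho^{\otimes n}(\id-A),\qquad
 \beta_n(A)=\Tr\sigma^{\otimes n}A .
\]

\begin{definition}
For $r\in\mathbb R$, let
$\alpha_n^*(r)=\min\{\alpha_n(A):\beta_n(A)\le e^{-r}\}$, where $A$
ranges over all tests. When $n=1$ we omit the subscript on $\alpha_n$,
$\beta_n$ and $\alpha_n^*$.
\end{definition}

We prove the following, which is Theorem~2 of~\cite{Li14}. Here $\Phi$ is
the standard normal distribution function.

\begin{theorem}\label{thm:main}
Let $E_1,E_2\in\mathbb R$ and $r_n=E_1n+E_2\sqrt n+f(n)$. Then
\[
 \lim_{n\to\infty}\alpha_n^*(r_n)=
 \begin{cases}
  0, & \text{if } E_1<D,\ f\in o(n),\\[2pt]
  \Phi\bigl(E_2/\sqrt V\bigr), & \text{if } E_1=D,\ f\in o(\sqrt n),\\[2pt]
  1, & \text{if } E_1>D,\ f\in o(n).
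 \end{cases}
\]
\end{theorem}

The formula in the second case presupposes $V>0$; we return to $V=0$ in
Section~\ref{sec:remarks}. The other two cases are the direct part and
the strong converse of quantum Stein's lemma. All three will be proved
together.

\section{Proof of main result}\label{sec:proof}

\subsection{Preparations}

Write $\rho=\sum_x\lambda_x|a_x\rangle\langle a_x|$ and
$\sigma=\sum_y\mu_y|b_y\rangle\langle b_y|$ in orthonormal eigenbases.
We describe a matrix $M$ by its entries \emph{between} these bases,
$M_{yx}=\langle b_y|M|a_x\rangle$. Thus the identity has entries
$\gamma_{yx}=\langle b_y|a_x\rangle$. Computing the Hilbert--Schmidt norm
$\|\cdot\|_2$ from the entries gives
\begin{equation}\label{eq:norms}
 \|M\sqrt\rho\|_2^2=\sum_{x,y}\lambda_x|M_{yx}|^2,\qquad
 \|\sqrt\sigma M\|_2^2=\sum_{x,y}\mu_y|M_{yx}|^2 .
\end{equation}

Following~\cite{NS}, let $Z$ be the random variable that equals
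$\log(\lambda_x/\mu_y)$ when the pair $(x,y)$ is drawn with probability
$\lambda_x|\gamma_{yx}|^2$. Put
\[
 F(t)=\Pr\{Z<t\}=\sum_{\lambda_x<e^t\mu_y}\lambda_x|\gamma_{yx}|^2 .
\]
For $\lambda_x>0$, the matrix $H=\log\rho-\log\sigma$ has entries
$H_{yx}=\gamma_{yx}\log(\lambda_x/\mu_y)$. Hence
$\Tr\rho H=\sum_{x,y}\lambda_x\overline{\gamma_{yx}}H_{yx}=\E Z$ and
$\Tr\rho H^2=\|H\sqrt\rho\|_2^2=\E Z^2$. So $Z$ has mean $D$ and
variance $V$.

The theorem will follow from a statement about a single copy.

\begin{proposition}\label{prop:oneshot}
For all $r\in\mathbb R$ and $s>0$,
\[
 \sqrt{F(r-s)}-e^{-s/2}\;\le\;\sqrt{\alpha^*(r)}\;\le\;
 \sqrt{F(r+s)}+e^{-s/2}.
\]
\end{proposition}

The upper bound is the achievability part, and the lower bound is the
optimality part.

\subsection{Proof of the achievability part}

Let $t=r+s$, and define a matrix $K$ by $K_{yx}=\gamma_{yx}$ if
$\lambda_x\ge e^t\mu_y$, and $K_{yx}=0$ otherwise. By~\eqref{eq:norms},
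\begin{equation}\label{eq:K}
 \|(\id-K)\sqrt\rho\|_2^2=F(t),\qquad
 \Tr\sigma KK^*=\|\sqrt\sigma K\|_2^2\le e^{-t}.
\end{equation}
Let $A$ be the spectral projector of $KK^*$ for the eigenvalues greater
than $e^{-s}$. Then $A\le e^sKK^*$, so
\[
 \beta(A)\le e^s\Tr\sigma KK^*\le e^{-r}.
\]
Also $(\id-A)KK^*(\id-A)\le e^{-s}\id$, so $(\id-A)K$ has operator norm
at most $e^{-s/2}$. Since $\id-A$ is a projector and
$\|\sqrt\rho\|_2=1$, the triangle inequality gives
\begin{equation}\label{eq:ach}
\begin{aligned}
 \sqrt{\alpha(A)}=\|(\id-A)\sqrt\rho\|_2
 &\le\|(\id-A)(\id-K)\sqrt\rho\|_2+\|(\id-A)K\sqrt\rho\|_2\\
 &\le\sqrt{F(t)}+e^{-s/2}.
\end{aligned}
\end{equation}

\subsection{Proof of the optimality part}

Let $A$ be any test with $\beta(A)\le e^{-r}$, and let $t=r-s$. We have
$\gamma_{yx}=(\id-A)_{yx}+A_{yx}$. The triangle inequality in $\ell^2$,
followed by~\eqref{eq:norms}, gives
\[
\begin{aligned}
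 \sqrt{F(t)}
 &\le\Bigl(\sum_{\lambda_x<e^t\mu_y}\lambda_x|(\id-A)_{yx}|^2\Bigr)^{1/2}
   +\Bigl(\sum_{\lambda_x<e^t\mu_y}\lambda_x|A_{yx}|^2\Bigr)^{1/2}\\
 &\le\|(\id-A)\sqrt\rho\|_2+e^{t/2}\|\sqrt\sigma A\|_2
 \;\le\;\sqrt{\alpha(A)}+e^{-s/2}.
\end{aligned}
\]
The last step uses $(\id-A)^2\le\id-A$ and $A^2\le A$. This proves
Proposition~\ref{prop:oneshot}.\qed

\subsection{Passing to the limit}

Apply Proposition~\ref{prop:oneshot} to $\rho^{\otimes n}$ and
$\sigma^{\otimes n}$ with their product eigenbases. Eigenvalues and
overlaps multiply, so $Z$ is replaced by a sum $S_n$ of $n$ independent
copies of $Z$, and $F$ by $F_n(t)=\Pr\{S_n<t\}$. Take $r=r_n$ and
$s=n^{1/4}$. Then $e^{-s/2}\to0$, and
\[
 F_n(r_n\pm n^{1/4})=\Pr\Bigl\{\frac{S_n-nD}{\sqrt n}<u_n^\pm\Bigr\},
 \qquad u_n^\pm=\frac{r_n-nD\pm n^{1/4}}{\sqrt n}.
\]
In the three cases of Theorem~\ref{thm:main}, both $u_n^+$ and $u_n^-$
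tend to $-\infty$, $E_2$ and $+\infty$, respectively. By the central
limit theorem, $(S_n-nD)/\sqrt n$ converges in law to $N(0,V)$, a point
mass if $V=0$. Hence both probabilities tend to $0$,
$\Phi(E_2/\sqrt V)$ and $1$, respectively, and so does
$\alpha_n^*(r_n)$. This proves Theorem~\ref{thm:main}.\qed

\section{Finite sample size analysis}\label{sec:finite}

Li complements Theorem~\ref{thm:main} with bounds on
$\beta_n^*(\varepsilon)=\min\{\beta_n(A):\alpha_n(A)\le\varepsilon\}$
for finite $n$ \cite[Theorem~5]{Li14}. For completeness we recover these
as well. Suppose $V>0$. The Berry--Esseen theorem (see~\cite{KS}) states
that
\begin{equation}\label{eq:BE}
 \sup_t\Bigl|F_n(t)-\Phi\Bigl(\frac{t-nD}{\sqrt{nV}}\Bigr)\Bigr|
 \le\frac{B}{\sqrt n},\qquad B=\frac{C\,\E|Z-D|^3}{V^{3/2}},
\end{equation}
with an absolute constant $C\le0.4784$.

Proposition~\ref{prop:oneshot} with $s=\log n$ already determines
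$-\log\beta_n^*(\varepsilon)$ up to $O(\log n)$. To obtain exactly Li's
lower bound, we lower the cutoff to zero. This gives back his test and
his one-shot estimate, which we reprove in the Appendix.

\begin{lemma}[Li]\label{lem:Li}
For every $t\in\mathbb R$ there is a test $A$ with $\alpha(A)\le F(t)$
and $\beta(A)\le e^{-t}$.
\end{lemma}

\begin{theorem}\label{thm:finite}
Let $V>0$ and $0<\varepsilon<1$. Each of the bounds
\begin{align*}
 -\log\beta_n^*(\varepsilon)&\ge
 nD+\sqrt{nV}\,\Phi^{-1}\Bigl(\varepsilon-\frac{B}{\sqrt n}\Bigr),\\
 -\log\beta_n^*(\varepsilon)&\le
 nD+\sqrt{nV}\,\Phi^{-1}\Bigl(\varepsilon+\frac{B+2}{\sqrt n}\Bigr)
 +\log(4n)
\end{align*}
holds whenever its argument of $\Phi^{-1}$ lies in $(0,1)$.
\end{theorem}

\begin{proof}
Let $t$ be the right side of the first bound. Then
$F_n(t)\le\varepsilon$ by~\eqref{eq:BE}, and Lemma~\ref{lem:Li} gives
$\beta_n^*(\varepsilon)\le e^{-t}$.

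For the second bound, let $r=-\log\beta_n^*(\varepsilon)$, which is
finite because $\sigma$ has full rank and $\varepsilon<1$. Then
$\alpha_n^*(r)\le\varepsilon$. With $s=\log(4n)$,
Proposition~\ref{prop:oneshot} gives
\[
 F_n(r-s)\le\Bigl(\sqrt\varepsilon+\frac1{2\sqrt n}\Bigr)^2
 \le\varepsilon+\frac2{\sqrt n}.
\]
Now apply~\eqref{eq:BE} and invert $\Phi$.
\end{proof}

The first bound is that of~\cite{Li14}. The second has $\log(4n)$ in
place of $\log(2^9n^2)$. We do not reach the sharp term $\frac12\log n$
of~\cite{CL,GW}.

\section{Concluding remarks}\label{sec:remarks}

The matrix $K$ need not be Hermitian, so it is not itself a test. Li's
test is the projector onto its range. Such a projector gives full weight
to directions in which $K$ is arbitrarily small, so its type~II error
cannot be read off from~\eqref{eq:K}. That is why his proof has to
exploit the nested supports of the columns of $K$. With the cutoff, the
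type~II bound is Markov's inequality, and nothing about $K$ is used
except the two estimates~\eqref{eq:K}.

If $V=0$, then $S_n=nD$ almost surely. The same proof shows that the
limit in the second case of Theorem~\ref{thm:main} is $0$ for $E_2<0$ and
$1$ for $E_2>0$. For $E_2=0$ the answer depends on $f$: already when
$\rho=\sigma$, one has $\alpha_n^*(f(n))=\max\{0,1-e^{-f(n)}\}$.

\section*{Appendix: Proof of Lemma~\ref{lem:Li}}

We recast Li's Gram--Schmidt argument as a count of eigenvalues. Let $K$
be the matrix in~\eqref{eq:K}, and let $A$ project onto its range $R$.
Since $(\id-A)K=0$, the computation~\eqref{eq:ach} gives
$\alpha(A)\le F(t)$.

For $u>0$, let $N(u)$ be the number of $x$ with $\lambda_x>e^tu$. The
vectors $K|a_x\rangle$ with $\lambda_x\le e^tu$ span a subspace of
codimension at most $N(u)$ in $R$. By the definition of $K$, this
subspace lies in the span of the $|b_y\rangle$ with $\mu_y\le u$. By the
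min--max principle, the compression of $\sigma$ to $R$ therefore has at
most $N(u)$ eigenvalues greater than $u$. Its trace is $\beta(A)$, so
\[
 \beta(A)\le\int_0^\infty N(u)\,\mathrm du
 =e^{-t}\sum_x\lambda_x=e^{-t}.\qquad\square
\]

\end{document}
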